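\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}

\title{An Elementary Proof of the Sampling Bound for\\ Kernel Quadrature Rules and Random Feature Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of Bach's bound on the number of random features, or quadrature points, that suffice to approximate the unit ball of a reproducing kernel Hilbert space. The original proof invokes a Bernstein inequality for operators, and through it Lieb's concavity theorem. Ours needs only the spectral theorem, Markov's inequality and the scalar inequality $(6-4t+t^2)e^t \geqslant 6+2t$, and it is carried out directly in infinite dimension. The assumptions, the number of samples, the confidence level and the bound on the coefficients are unchanged, while the bound on the squared error is four times smaller. The matching lower bound follows from a classical dimension count.
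\end{abstract}

\section{Introduction}

Two common ways of computing with a positive definite kernel replace its function space by the span of finitely many functions. Random feature expansions sample these functions from an integral representation of the kernel~\citep{rahimi}, while kernel quadrature rules obtain them from evaluation points~\citep{ohagan}. \citet{bach} showed that the second construction is an instance of the first, and proved a theorem that covers both: with probability greater than $1-\delta$, a sample of size $5d\log(16d/\delta)$ approximates \emph{every} function of the unit ball with squared error $4\lambda$ and with small coefficients. Here $d$ is a maximal leverage score at scale $\lambda$.

The difficult part of that theorem is the uniformity over the ball. It is obtained from a concentration inequality for operators~\citep{minsker}, behind which lie a deep result of matrix analysis~\citep{lieb}, the operator monotonicity of the logarithm, and a limiting argument from matrices to operators. None of these turns out to be needed. Our contributions are as follows:

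\begin{itemize}
\item[--] After setting up the problem and reviewing existing arguments in Section~\ref{sec:setup}, we state the upper bound in Section~\ref{sec:upper}, with the original sample size and with squared error $\lambda$ in place of $4\lambda$. The complete proof is in Appendix~\ref{app:upper}. It quotes no trace inequality and no concentration result beyond Markov's inequality.

\item[--] We recover the bound for the optimized sampling distribution in Section~\ref{sec:optimized}, and we observe in Section~\ref{sec:lower} that the standard computation of the widths of an ellipsoid implies the lower bound, without its logarithmic factor.
\end{itemize}

\section{Random Features and Quadrature in RKHSs}
\label{sec:setup}

We keep the framework of \citet{bach}. Let $d\rho$ be a Borel probability measure with full support on a topological space $\X$. Norms and dot-products without subscript are those of $L_2(d\rho)$. We write $a\otimes a$ for the operator $u\mapsto\langle a,u\rangle a$, and $A\preccurlyeq B$ when $B-A$ is positive semi-definite.

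\subsection{Kernels and sampled features}

\paragraph{Integral operator.}
Let $k$ be a continuous positive definite kernel with $\int_\X k(x,x)d\rho(x)<\infty$. Its reproducing kernel Hilbert space (RKHS) $\F$ is assumed separable and dense in $L_2(d\rho)$, which is assumed infinite-dimensional. The operator $\Sigma u=\int_\X k(\cdot,x)u(x)d\rho(x)$ is self-adjoint and trace-class, with an orthonormal basis of eigenvectors $(e_m)_{m\geqslant1}$ and eigenvalues $\mu_1\geqslant\mu_2\geqslant\cdots>0$. The only property of $\F$ that we use is the standard fact that $\Sigma^{1/2}$ is an isometry from $L_2(d\rho)$ onto $\F$~\citep[Theorem~2.11]{steinwart}.

\paragraph{Random features.}
Suppose that $k(x,y)=\int_\V\varphi(v,x)\varphi(v,y)d\tau(v)$, for a probability measure $d\tau$ on a set $\V$ and a function $\varphi\in L_2(d\tau\otimes d\rho)$. By Fubini's theorem,
\begin{equation}
\label{eq:features}
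\langle u,\Sigma u\rangle=\int_\V\langle\varphi(v,\cdot),u\rangle^2d\tau(v)\qquad\text{for all }u\in L_2(d\rho).
\end{equation}
Let $q$ be a probability density with respect to $d\tau$, positive wherever $\varphi(v,\cdot)\neq0$ in $L_2(d\rho)$. We draw $v_1,\dots,v_n$ independently from $q$, with $n\geqslant1$, and set
\[
\psi_i=q(v_i)^{-1/2}\varphi(v_i,\cdot),\qquad \hat\Sigma=\frac1n\sum_{i=1}^n\psi_i\otimes\psi_i .
\]
Eq.~\eqref{eq:features}, which is all that we need from $\varphi$, gives $\E[\psi_i\otimes\psi_i]=\Sigma$. The goal is to approximate each $f$ in the unit ball of $\F$ by $\sum_i\beta_i\psi_i$, with $n\|\beta\|_2^2$ bounded. The latter quantity controls the squared norm of the approximant in the RKHS of the sampled kernel $\frac1n\sum_i\psi_i(x)\psi_i(y)$.

\paragraph{Leverage scores.}
For $\lambda>0$, the maximal leverage score and the degrees of freedom are
\[
d_{\max}(q,\lambda)=\sup_{v:\,q(v)>0}\frac{\langle\varphi(v,\cdot),(\Sigma+\lambda I)^{-1}\varphi(v,\cdot)\rangle}{q(v)},
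\qquad d(\lambda)=\tr\Sigma(\Sigma+\lambda I)^{-1}.
\]
They satisfy $0<d(\lambda)=\E\langle\psi_i,(\Sigma+\lambda I)^{-1}\psi_i\rangle\leqslant d_{\max}(q,\lambda)$.

\subsection{Quadrature as a special case}

We recall the reduction of \citet{bach}. Take $\V=\X$, $d\tau=d\rho$ and $\varphi(x,\cdot)=\Sigma^{-1/2}k(\cdot,x)$. If $h=\Sigma^{1/2}u$, the reproducing property reads $h(x)=\langle\varphi(x,\cdot),u\rangle$, so that Eq.~\eqref{eq:features} holds. Moreover, for $g\in L_2(d\rho)$,
\[
\int_\X h(x)g(x)d\rho(x)-\sum_{i=1}^n\frac{\beta_ih(v_i)}{q(v_i)^{1/2}}
=\Big\langle u,\ \Sigma^{1/2}g-\sum_{i=1}^n\beta_i\psi_i\Big\rangle .
\]
The worst quadrature error over $\|h\|_\F\leqslant1$ is therefore $\|f-\sum_i\beta_i\psi_i\|$, where $f=\Sigma^{1/2}g$ has norm $\|f\|_\F=\|g\|$. All statements below thus apply to quadrature rules.

\subsection{Related work on proof techniques}

\paragraph{Operator Bernstein inequalities.}
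\citet{bach} rescales the features by $(\Sigma+\lambda I)^{-1/2}$, bounds the range and the variance of the centered summands, and applies the inequality of \citet{minsker}. Concentration of the empirical operator also underlies later analyses of random features~\citep{rudi,avron,ming}. See \citet{tropp15,tropp26} for the derivation of such inequalities from Lieb's theorem, and \citet{martinez} for recent dimension-free versions. From this line of work we borrow the rescaling, the use of ridge regression for the coefficients, and the potential $\tr(e^Y-I)$ of a compensated sum $Y$, which \citet{hsu} control through Lieb's theorem.

\paragraph{Golden--Thompson inequality.}
\citet{ahlswede} and \citet{oliveira} use instead the inequality $\tr e^{A+B}\leqslant\tr e^Ae^B$. Oliveira's argument is the closest to ours: it also adds one sample at a time to a compensated sum, and it also replaces the dimension by the number of samples. It relies on symmetrization and on the Golden--Thompson inequality, whose elementary proof goes through the Lie--Trotter formula and a family of inequalities for traces of products. At the relative deviation $3/4$ needed here, its Lemma~1 gives a failure probability of $4n^2\exp(-9n/(352d_{\max}))$, which does not yield the sample size of Prop.~\ref{prop:upper}.

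For matrices, the left inequality of our Lemma~\ref{lem:trace} is a known consequence of the Golden--Thompson inequality, even with $1-1/e$ in place of $1/2$. It is the usual step in the analysis of matrix multiplicative weights~\citep{arora}. The right inequality is Klein's inequality.

\paragraph{Exchangeability.}
\citet{mackey} avoid both Lieb's theorem and the Golden--Thompson inequality. They build an exchangeable pair and solve a differential inequality for the trace of the moment generating function, obtaining bounds that involve the ambient dimension. We take from them the device of summing a scalar inequality over two eigenbases, known as the generalized Klein inequality~\citep{petz}. The leave-one-out analysis of ridge regression by \citet{mourtada} is elementary as well, but it holds in expectation for a fixed target, and not uniformly over a ball.

\paragraph{What is added here.}
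Applied to a Pad\'e approximant of the exponential, Klein's device gives the one-step estimate directly, for trace-class operators, and with a constant that is good enough for the full theorem. No symmetrization, coupling, variance computation or differentiation of operator functions is then required. We do not know of an earlier proof along these lines.

\section{Theoretical Analysis}

\subsection{Upper bound}
\label{sec:upper}

The next statement, proved in Appendix~\ref{app:upper}, is Proposition~1 of \citet{bach} with $\lambda$ in place of $4\lambda$ in the conclusion.

\begin{proposition}[Uniform approximation of the unit ball]
\label{prop:upper}
Let $\lambda>0$ and $\delta\in(0,1)$, and assume that
\[
n\geqslant5\,d_{\max}(q,\lambda)\log\frac{16\,d_{\max}(q,\lambda)}{\delta}.
\]
Then, with probability greater than $1-\delta$, we have both $\frac1n\sum_{i=1}^n\|\psi_i\|^2\leqslant\frac{2\tr\Sigma}{\delta}$ and
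\begin{equation}
\label{eq:main}
\sup_{\|f\|_\F\leqslant1}\ \ \inf_{\|\beta\|_2^2\leqslant4/n}\ \Big\|f-\sum_{i=1}^n\beta_i\psi_i\Big\|^2\leqslant\lambda .
\end{equation}
\end{proposition}

\paragraph{Sketch of proof.}
Eq.~\eqref{eq:main} is a deterministic consequence of the one-sided comparison
\begin{equation}
\label{eq:order}
\Sigma\preccurlyeq4\hat\Sigma+\lambda I .
\end{equation}
To obtain it, we rescale the features into vectors $z_i$ of norm at most one and follow the potential $\tr(e^Y-I)$, starting from $Y=0$. Subtracting $z_i\otimes z_i$ from $Y$ lowers the potential by at least half of what a first-order expansion predicts. On average, this pays for adding $\frac12\E[z_i\otimes z_i]$. After $n$ such steps, the potential has a non-positive mean. It is also at least $-n$, because each step creates at most one negative eigenvalue. By Markov's inequality, $Y$ is unlikely to have a large eigenvalue, which gives Eq.~\eqref{eq:order}.

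\subsection{Optimized distribution}
\label{sec:optimized}

The density $q^\ast_\lambda(v)=\langle\varphi(v,\cdot),(\Sigma+\lambda I)^{-1}\varphi(v,\cdot)\rangle/d(\lambda)$ achieves $d_{\max}(q^\ast_\lambda,\lambda)=d(\lambda)$. Proposition~2 of \citet{bach} follows as in that paper, with the same gain of a factor of four (see Appendix~\ref{app:optimized}).

\begin{proposition}[Sampling from leverage scores]
\label{prop:optimized}
Let $\delta\in(0,1)$ and $q=q_\lambda^\ast$. Eq.~\eqref{eq:main} holds with probability greater than $1-\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $n\geqslant5\,d(\lambda)\log(16\,d(\lambda)/\delta)$;
\item[(b)] there is $\gamma>0$ such that $\sum_{l\geqslant j}\mu_l\leqslant\gamma j\mu_j$ for all $j\geqslant1$, and $\lambda=\mu_m$ for an index $m$ with $5(1+\gamma)\,m\log\frac{16n}{5\delta}\leqslant n$.
\end{itemize}
\end{proposition}

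\subsection{Lower bound}
\label{sec:lower}

In the other direction, it is enough to use the classical lower bound on the Kolmogorov widths of an ellipsoid~\citep[see][]{pinkus}, whose proof we recall in Appendix~\ref{app:lower}.

\begin{proposition}[Dimension count]
\label{prop:lower}
For arbitrary $\psi_1,\dots,\psi_n\in L_2(d\rho)$,
\[
\sup_{\|f\|_\F\leqslant1}\ \inf_{\beta\in\rb^n}\ \Big\|f-\sum_{i=1}^n\beta_i\psi_i\Big\|^2\geqslant\mu_{n+1}.
\]
\end{proposition}

A squared error of at most $4\lambda$ thus forces $n\geqslant\#\{m:\mu_m>4\lambda\}$, with no constraint on the norms of $\beta$ or of the $\psi_i$. This implies Proposition~3 of \citet{bach}, where a packing argument gives
\[
n\geqslant\frac{\#\{m:\mu_m\geqslant144\lambda\}}{4\log\frac{10\tr\Sigma}{\lambda\delta}}.
\]
Indeed, when the numerator is not zero, we have $\tr\Sigma\geqslant144\lambda$ and the denominator exceeds one.

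\section{Conclusion}

The sampling bound for random features and kernel quadrature requires only a lower estimate on the empirical integral operator, and we have derived this estimate from one inequality between real numbers. The argument is deliberately one-sided. It does not bound $\hat\Sigma$ from above, so it does not replace operator Bernstein inequalities in analyses that need a two-sided approximation of $\Sigma$.

\appendix

\section{Proofs}

\subsection{Proof of Prop.~\ref{prop:upper}}
\label{app:upper}

For a self-adjoint trace-class operator $A$ with eigenvalues $(a_j)$, let $\Psi(A)=\tr(e^A-I)=\sum_j(e^{a_j}-1)$.

\begin{lemma}
\label{lem:trace}
If $A$ and $D$ are self-adjoint and trace-class, and $0\preccurlyeq D\preccurlyeq I$, then
\[
\tfrac12\tr(De^A)\ \leqslant\ \Psi(A)-\Psi(A-D)\ \leqslant\ \tr(De^A).
\]
\end{lemma}

\begin{proof}
For all real numbers $a,b$, with $t=a-b$, we have
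\begin{equation}
\label{eq:scalar}
(4t-t^2)e^a+2te^b\ \leqslant\ 6\big[(e^a-1)-(e^b-1)\big]\ \leqslant\ 6te^a .
\end{equation}
The right inequality is the convexity of the exponential. The left one, divided by $e^b$, says that $r(t)=(6-4t+t^2)e^t-6-2t$ is non-negative. This holds because $r(0)=r'(0)=0$ and $r''(t)=t^2e^t\geqslant0$.

Let $(u_j)$ and $(w_l)$ be orthonormal bases of eigenvectors of $A$ and of $B=A-D$, with eigenvalues $(a_j)$ and $(b_l)$. Set $p_{jl}=\langle u_j,w_l\rangle^2$ and $t_{jl}=a_j-b_l$, so that $\langle Du_j,w_l\rangle=t_{jl}\langle u_j,w_l\rangle$. By Parseval's identity, each row and each column of $(p_{jl})$ sums to one, and
\[
\sum_lp_{jl}t_{jl}=\langle u_j,Du_j\rangle,\qquad
\sum_lp_{jl}t_{jl}^2=\langle u_j,D^2u_j\rangle,\qquad
\sum_jp_{jl}t_{jl}=\langle w_l,Dw_l\rangle .
\]
Multiply Eq.~\eqref{eq:scalar} at $(a_j,b_l)$ by $p_{jl}$ and sum over $j$ and $l$. Every term is bounded by a constant times $p_{jl}(|a_j|+|b_l|)$, so all sums converge absolutely, and we get
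\[
\tr\big((4D-D^2)e^A\big)+2\tr(De^B)\ \leqslant\ 6\big[\Psi(A)-\Psi(B)\big]\ \leqslant\ 6\tr(De^A).
\]
Since $D^2\preccurlyeq D$ and $D\succcurlyeq0$, the left-hand side is at least $3\tr(De^A)$.
\end{proof}

\paragraph{The potential does not increase on average.}
Write $d=d_{\max}(q,\lambda)$ and define
\[
z_i=d^{-1/2}(\Sigma+\lambda I)^{-1/2}\psi_i,\qquad
C=\E[z_i\otimes z_i]=d^{-1}\Sigma(\Sigma+\lambda I)^{-1}.
\]
We have $\|z_i\|\leqslant1$, so $z_i\otimes z_i$ and $C$ are positive semi-definite with trace at most one. Let $Y_0=0$ and $Y_i=Y_{i-1}+\frac12C-z_i\otimes z_i$. The trace norm of $Y_i$ is at most $3i/2$, so $\Psi(Y_i)$ is a bounded random variable. The operator $A=Y_{i-1}+\frac12C$ depends only on $z_1,\dots,z_{i-1}$. The left inequality of Lemma~\ref{lem:trace} with $D=z_i\otimes z_i$, followed by the right one with $D=\frac12C$, gives
\[
\E\big[\Psi(Y_i)\,\big|\,z_1,\dots,z_{i-1}\big]\ \leqslant\ \Psi(A)-\tfrac12\tr(Ce^A)\ \leqslant\ \Psi(A-\tfrac12C)=\Psi(Y_{i-1}).
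\]
Hence $\E\Psi(Y_n)\leqslant0$.

\paragraph{Tail bound.}
The quadratic form of $Y_n=\frac n2C-\sum_iz_i\otimes z_i$ is non-negative on the orthogonal complement of $z_1,\dots,z_n$. Thus $Y_n$ has at most $n$ negative eigenvalues, each contributing at least $-1$ to $\Psi(Y_n)$. The variable $\Psi(Y_n)+n$ is therefore non-negative, has mean at most $n$, and is at least $e^s-1$ whenever $Y_n$ has an eigenvalue above $s>0$. By Markov's inequality,
\[
\Prob(Y_n\not\preccurlyeq sI)\leqslant\frac{n}{e^s-1}.
\]
Take $s=n/(4d)$. After conjugation by $(\Sigma+\lambda I)^{1/2}$, the relation $Y_n\preccurlyeq sI$ reads $\frac12\Sigma-\hat\Sigma\preccurlyeq\frac14(\Sigma+\lambda I)$, which is Eq.~\eqref{eq:order}.

\paragraph{Constants.}
If $d\leqslant1/2$, then $\mu_1/(\mu_1+\lambda)\leqslant d(\lambda)\leqslant1/2$, so $\Sigma\preccurlyeq\lambda I$ and Eq.~\eqref{eq:order} always holds. Otherwise, the assumption on $n$ gives $e^s\geqslant(16d/\delta)^{5/4}>8^{5/4}>13$, and thus $e^s-1\geqslant\frac{12}{13}e^s$. Using also $s\leqslant\frac5ee^{s/5}$ and $e>\frac{65}{24}$, we obtain
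\[
\frac{n}{e^s-1}=\frac{4ds}{e^s-1}\leqslant\frac{65}{3e}\,d\,e^{-4s/5}<8d\,e^{-n/(5d)}\leqslant\frac\delta2 .
\]
In both cases, Eq.~\eqref{eq:order} fails with probability less than $\delta/2$. Since $\E\|\psi_i\|^2=\tr\Sigma$, Markov's inequality shows that $\frac1n\sum_i\|\psi_i\|^2\leqslant2\tr\Sigma/\delta$ fails with probability at most $\delta/2$. It remains to deduce Eq.~\eqref{eq:main} from Eq.~\eqref{eq:order}.

\paragraph{Choice of the coefficients.}
Let $M=4\hat\Sigma+\lambda I$, and assume $\Sigma\preccurlyeq M$. Given $f=\Sigma^{1/2}g$ with $\|g\|\leqslant1$, set $u=M^{-1}f$ and $\beta_i=\frac4n\langle\psi_i,u\rangle$. Then $f-\sum_i\beta_i\psi_i=Mu-4\hat\Sigma u=\lambda u$, so that
\[
\frac n4\|\beta\|_2^2+\frac1\lambda\Big\|f-\sum_{i=1}^n\beta_i\psi_i\Big\|^2
=4\langle u,\hat\Sigma u\rangle+\lambda\|u\|^2=\langle u,Mu\rangle .
\]
This quantity is at most one, because
\[
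\langle u,Mu\rangle=\langle\Sigma^{1/2}u,g\rangle\leqslant\langle u,\Sigma u\rangle^{1/2}\leqslant\langle u,Mu\rangle^{1/2}.
\]
Hence $\|\beta\|_2^2\leqslant4/n$ and the squared error is at most $\lambda$, for every $f$ in the unit ball of $\F$. \qed

\bigskip
\noindent We add two remarks on this proof:
\begin{itemize}
\item[--] The last step is a special case of the factorization argument of \citet{douglas}. The vector $\beta$ is the ridge regression solution with penalty $\frac{n\lambda}{4}\|\beta\|_2^2$, and it is linear in $f$.
\item[--] Eq.~\eqref{eq:order} implies $(\hat\Sigma+\lambda I)^{-1}\preccurlyeq4(\Sigma+\lambda I)^{-1}$. This is the by-product of the original proof that \citet{bach} reuses for smoother functions and stronger norms.
\end{itemize}

\subsection{Proof of Prop.~\ref{prop:optimized}}
\label{app:optimized}

Case (a) is Prop.~\ref{prop:upper} with $d_{\max}(q_\lambda^\ast,\lambda)=d(\lambda)$. In case (b),
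\[
d(\mu_m)=\sum_{l\geqslant1}\frac{\mu_l}{\mu_l+\mu_m}\leqslant m+\frac1{\mu_m}\sum_{l\geqslant m}\mu_l\leqslant(1+\gamma)m,
\]
so $n\geqslant5\,d(\lambda)\log\frac{16n}{5\delta}$. The logarithm exceeds one, hence $n/5\geqslant d(\lambda)$. Substituting this in the logarithm gives the condition of case (a). \qed

\subsection{Proof of Prop.~\ref{prop:lower}}
\label{app:lower}

The span of $e_1,\dots,e_{n+1}$ contains a unit vector $g$ that is orthogonal to the $n$ vectors $\Sigma^{1/2}\psi_i$. The function $f=\Sigma^{1/2}g$ has unit norm in $\F$ and is orthogonal to every $\psi_i$. For all $\beta\in\rb^n$, we thus have $\|f-\sum_i\beta_i\psi_i\|^2\geqslant\|f\|^2=\langle g,\Sigma g\rangle\geqslant\mu_{n+1}$. \qed

\end{document}
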